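\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\xvec}{\boldsymbol}
\newcommand{\xmat}{\mathbf}
\newcommand{\vt}{{\boldsymbol{\vartheta}}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{\bf A Short Consistency Proof for Least Squares in Generalized Spatial ARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial GARCH models describe volatility that spills over between neighbouring locations. For strictly stationary models with row-standardized weights and independent, identically distributed noise, Otto and Schmid showed that the non-linear least-squares estimator is consistent on a compact parameter box. Their theorem assumes second moments, a lower bound on the slope of the link function, identifiability, and concentration of the fitted log-volatilities around their means. In this paper, we give a short, self-contained proof of that theorem. We work with the norm of the residual vector instead of its square, so that the triangle inequality replaces most of the computations. No uniform convergence result, no continuity of the limiting criterion and no general theorem on extremum estimators is needed. Stationarity enters only through a uniform second-moment bound, and an example shows that this bound cannot be omitted.
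\end{abstract}

\section{Introduction}\label{sec:introduction}

The ARCH and GARCH models of \citet{Engle82} and \citet{Bollerslev86} have several spatial counterparts (e.g., \citealt{Sato17,Otto18}; see \citealt{Review23} for a survey). \citet{OS21} placed a number of them in one framework and proposed to estimate the parameters by non-linear least squares. Their main result, Theorem 3, gives conditions under which this estimator is consistent. A sketch of the argument appeared in \citet{OS19}, and the journal version of the work is \citet{OS23}. All theorem numbers and comparisons below refer to \citet{OS21}. The classical theory of \citet{Jennrich69} and \citet{Wu81} does not apply directly, because the regression function depends on the observations themselves.

The original proof expands the sum of squares into eight sums, one of which is split into three more. It then bounds the three components of the gradient of the criterion, deduces uniform convergence from Lemma 2.9 of \citet{NM94}, proves that the limit is continuous by passing to subsequences, and finally applies a general consistency theorem. We are not aware of a shorter proof in the literature.

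In this paper, we prove the same theorem, with none of its assumptions strengthened, by taking the square root of the criterion. This leaves the minimizers unchanged and turns the criterion into a distance. Small terms can then be discarded before squaring, so that only one cross term remains. Moreover, the residuals cancel when two parameter values are compared. After that, one inequality and a finite covering give consistency.

The tools are classical. The covering argument is that of \citet{Wald49}, Lipschitz conditions with a stochastically bounded constant were used by \citet{Newey91} and \citet{Andrews92}, and the empirical norm is standard in least-squares theory (e.g., \citealt{Geer00}). The Neumann series and the use of the row sums to control moments are already in \citet{OS21}. Our contribution is the shorter route from these tools to the theorem.

Section \ref{sec:models} recalls the model. Section \ref{sec:inference} states the consistency theorem and derives its local version, and Section \ref{sec:conclusion} discusses the simplification and the scope of the assumptions. All proofs are collected in the Appendix.

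\section{Spatial GARCH-Type Models}\label{sec:models}

A real-valued process is observed at locations $\xvec{s}_1,\ldots,\xvec{s}_n$, one coordinate of which may be time. It satisfies
\begin{equation}\label{eq:initial}
Y(\xvec{s}_i)=\sqrt{h(\xvec{s}_i)}\,\varepsilon(\xvec{s}_i),\qquad i=1,\ldots,n,
\end{equation}
with noise $\varepsilon(\xvec{s}_i)$ and volatilities $h(\xvec{s}_i)>0$. Let $f$ be a known invertible function on $(0,\infty)$, and let $\gamma$ be a known measurable function on $[0,\infty)$. The vectors $\xvec{F}=(f(h(\xvec{s}_i)))_{i\le n}$ and $\xvec{\gamma}=(\gamma(Y(\xvec{s}_i)^2))_{i\le n}$ are linked by
\begin{equation}\label{eq:model}
\xvec{F}=\alpha_0\xvec{1}+\rho_0\xmat{W}_1^*\xvec{\gamma}+\lambda_0\xmat{W}_2^*\xvec{F},
\end{equation}
where $\vt_0=(\rho_0,\lambda_0,\alpha_0)$ is the true parameter. The choice $f(x)=\gamma(x)=x$ gives the spatial GARCH process, and $f(x)=\gamma(x)=\log x$ gives the hybrid process of \citet{Sato17}.

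Throughout, the known weight matrices $\xmat{W}_1^*$ and $\xmat{W}_2^*$ are non-random, non-negative and row-standardized, i.e., each row sums to one. We take a solution of \eqref{eq:initial} and \eqref{eq:model} as given. The weights and the solution may depend on $n$, which is suppressed in the notation.

\section{Statistical Inference}\label{sec:inference}

We write $|\cdot|$ for the Euclidean norm on $\mathbb{R}^3$ and $\|\xvec{x}\|_n=(n^{-1}\sum_{i=1}^n x_i^2)^{1/2}$ for the empirical norm on $\mathbb{R}^n$.

\subsection{Parameter Estimation}

Solving \eqref{eq:model} for $\xvec{F}$ with a candidate $\vt=(\rho,\lambda,\alpha)$, $0\le\lambda<1$, in place of $\vt_0$ gives
\begin{equation}\label{eq:series}
\xvec{F}_\vt=(\xmat{I}-\lambda\xmat{W}_2^*)^{-1}(\alpha\xvec{1}+\rho\xmat{W}_1^*\xvec{\gamma})
=\sum_{k=0}^\infty\big(\alpha\lambda^k\,\xvec{1}+\rho\lambda^k\,\xvec{x}_k\big),
\end{equation}
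where $\xvec{x}_k=(\xmat{W}_2^*)^k\xmat{W}_1^*\xvec{\gamma}$. The fitted volatilities are $h_\vt(\xvec{s}_i)=f^{-1}(F_{\vt,i})$. As in \citet{OS21}, the definition of the estimator presupposes that they exist for all $\vt$ in the parameter space. Put
\[
\xvec{g}_\vt=(\log h_\vt(\xvec{s}_i))_{i\le n},\quad
\xvec{H}=(\log Y(\xvec{s}_i)^2-c)_{i\le n},\quad
\xvec{\eta}=(\log\varepsilon(\xvec{s}_i)^2-c)_{i\le n},
\]
with the known constant $c=E(\log\varepsilon(\xvec{s}_1)^2)$. By \eqref{eq:initial}, we have $\xvec{H}=\xvec{g}_{\vt_0}+\xvec{\eta}$. A non-linear least-squares estimator is any minimizer of
\[
Q_n(\vt)=\|\xvec{H}-\xvec{g}_\vt\|_n^2 .
\]

\subsection{Consistency}

\begin{theorem}[cf.\ \citealt{OS21}, Theorem 3]\label{th:consistency}
Let
\[
\vt_0\in\Theta=[\rho_l,\rho_u]\times[\lambda_l,\lambda_u]\times[\alpha_l,\alpha_u]\subseteq[0,1)\times[0,1)\times[0,\infty),
\]
and assume the following for the model of Section \ref{sec:models}.
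\begin{itemize}
\item[(A1)] The $\varepsilon(\xvec{s}_i)$, $i\in\mathbb{N}$, are independent and identically distributed, and $E((\log|\varepsilon(\xvec{s}_1)|)^2)<\infty$.
\item[(A2)] The function $f$ is differentiable with $f'>0$, and there is $L>0$ with $f'(h_\vt(\xvec{s}_i))\,h_\vt(\xvec{s}_i)\ge L$ for all $n$, $i$, $\vt\in\Theta$ and all outcomes $\omega$.
\item[(A3)] There is $M<\infty$ with $E(\gamma(Y(\xvec{s}_i)^2)^2)\le M$ for all $n$ and $i$. For a strictly stationary process, this just means $Var(\gamma(Y(\xvec{s}_1)^2))<\infty$.
\item[(A4)] The limit $D(\vt)=\lim_{n\to\infty}\|E\xvec{g}_\vt-E\xvec{g}_{\vt_0}\|_n^2$ exists for each $\vt\in\Theta$, and $\vt_0$ is the only minimizer of $D$.
\item[(A5)] $\|\xvec{g}_\vt-E\xvec{g}_\vt\|_n^2\pto0$ for each $\vt\in\Theta$.
\end{itemize}
Then $Q_n$ attains its minimum on $\Theta$, and every sequence of minimizers satisfies $\hat\vt_n\pto\vt_0$ as $n\to\infty$.
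\end{theorem}

Conditions (A4) and (A5) are conditions (7) and (8) of \citet{OS21} in vector notation, together with their uniqueness requirement. Those authors work with a strictly stationary process. They say so directly before their theorem, and part (ii) of their proof uses it to replace the moments at all locations by the moment at $\xvec{s}_1$. In that setting, (A3) is their variance condition, so Theorem \ref{th:consistency} contains their result in full. No other consequence of stationarity is needed here.

The minimizer need not be unique, and the proof covers all minimizers at once. If a non-measurable one is selected, the convergence holds in outer probability. The local version of the theorem follows by restricting $Q_n$ to a small cube.

\begin{corollary}[cf.\ \citealt{OS21}, Theorem 4]\label{cor:local}
Let $\Theta\subseteq[0,1)\times[0,1)\times[0,\infty)$ be open in $\mathbb{R}^3$ and contain $\vt_0$. Suppose that (A1)--(A3) hold, and that (A4) and (A5) hold on a neighbourhood $N\subseteq\Theta$ of $\vt_0$. Then, for every $\delta>0$, with probability tending to one, the equation $\partial Q_n(\vt)/\partial\vt=\xvec{0}$ has a root with $|\vt-\vt_0|<\delta$.
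\end{corollary}

If the distribution of the process may change with $n$, a bound on the variances alone cannot take the place of (A3). The following artificial example shows this. It plays no role in the proof of Theorem \ref{th:consistency}.

\begin{example}[The moment bound cannot be omitted]\label{ex:moment}
Let $\varepsilon(\xvec{s}_i)=\pm1$ be independent fair signs, let $\Theta=[\frac14,\frac12]\times[0,\frac12]\times[1,2]$, and let $\vt_0=(\frac12,0,1)$. Take a continuously differentiable function $\beta$ that is $0$ on $(-\infty,0]$, is $1$ on $[2,\infty)$, and increases strictly in between. Define
\[
\phi(t)=\operatorname{arsinh}(t)+\sum_{k\ge1}\beta(t-k!),\qquad f(x)=\phi^{-1}(\log x),\qquad \gamma(x)=2f(x)-2
\]
for $x>0$, and $\gamma(0)=0$. Among the solutions of \eqref{eq:initial} and \eqref{eq:model}, choose $h(\xvec{s}_i)=f^{-1}(1+n!)$ for all $i\le n$. Then $Var(\gamma(Y(\xvec{s}_i)^2))=0$, and (A1), (A2), (A4) and (A5) hold. However, $Q_n$ has a minimizer with $\alpha=2$ for every $n\ge2$.
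\end{example}

\section{Discussion and Conclusions}\label{sec:conclusion}

The proof is shorter than the original one for three reasons. First, (A5) says that certain vectors are small in norm, so they can be removed from $\sqrt{Q_n}$ without producing cross terms. Second, the gradient of $Q_n$ contains the residuals, which must be controlled uniformly in the parameter, whereas the increments of $\sqrt{Q_n}$ are bounded by those of $\xvec{g}_\vt$ alone. Third, each false parameter value keeps the estimator out of a ball whose radius is adapted to that value. Hence the criterion has to converge at only finitely many points, and neither uniform convergence nor continuity of $D$ has to be shown.

We have not weakened (A4) and (A5), and both are restrictive. Condition (A5) makes the fitted log-volatilities asymptotically non-random on average. As for (A4), consider a stationary hybrid process with $\mu=E(\log Y(\xvec{s}_1)^2)$. By \eqref{eq:series}, $E(\log h_\vt(\xvec{s}_i))=(\alpha+\rho\mu)/(1-\lambda)$, which is constant on a plane through $\vt_0$. For this process, (A4) therefore requires that $\Theta$ meets the plane only in $\vt_0$. Conditions that identify the parameters from the fluctuations of the volatility would be of practical interest, but are not treated here.

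\section{Appendix}
\section*{Proofs}

\begin{proof}[Proof of Theorem \ref{th:consistency}]
Let $S_n(\vt)=\sqrt{Q_n(\vt)}=\|\xvec{\eta}+\xvec{g}_{\vt_0}-\xvec{g}_\vt\|_n$ and $\sigma=(E\eta_1^2)^{1/2}$.

\medskip\noindent
\emph{(i) The limit at a fixed parameter.} Fix $\vt\in\Theta$ and put $\xvec{d}=E\xvec{g}_{\vt_0}-E\xvec{g}_\vt$. By (A5) and the triangle inequality, $S_n(\vt)=\|\xvec{\eta}+\xvec{d}\|_n+o_p(1)$. In
\[
\|\xvec{\eta}+\xvec{d}\|_n^2=\|\xvec{\eta}\|_n^2+\|\xvec{d}\|_n^2+\frac2n\sum_{i=1}^n d_i\eta_i ,
\]
the first term tends to $\sigma^2$ by the law of large numbers, and the second tends to $D(\vt)$. Since $\xvec{d}$ is non-random, the third has mean zero and variance $4\sigma^2\|\xvec{d}\|_n^2/n\to0$. As $D(\vt_0)=0$, we obtain
\begin{equation}\label{eq:gap}
S_n(\vt)-S_n(\vt_0)\pto\Delta(\vt):=\sqrt{\sigma^2+D(\vt)}-\sigma ,
\end{equation}
and $\Delta(\vt)>0$ for $\vt\ne\vt_0$ by (A4).

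\medskip\noindent
\emph{(ii) A Lipschitz bound.} We have $F_{\vt,i}=\tau(g_{\vt,i})$ with the continuous, strictly increasing function $\tau(x)=f(e^x)$. For fixed $i$ and $\omega$, the set $\{g_{\vt,i}:\vt\in\Theta\}$ is a continuous image of $\Theta$ and hence an interval. On this interval, $\tau'\ge L$ by (A2). The mean value theorem thus gives $L|g_{\vt,i}-g_{\tilde\vt,i}|\le|F_{\vt,i}-F_{\tilde\vt,i}|$ for all $\vt,\tilde\vt\in\Theta$.

The coefficients $\alpha\lambda^k$ and $\rho\lambda^k$ in \eqref{eq:series} are Lipschitz on $\Theta$ with constant $a_k$, where $a_0=1$ and $a_k=\lambda_u^k+(1+\alpha_u)k\lambda_u^{k-1}$ for $k\ge1$. These constants are summable because $\lambda_u<1$. By the triangle inequality,
\begin{equation}\label{eq:lip}
|S_n(\vt)-S_n(\tilde\vt)|\le\|\xvec{g}_\vt-\xvec{g}_{\tilde\vt}\|_n\le\frac1L\|\xvec{F}_\vt-\xvec{F}_{\tilde\vt}\|_n\le B_n|\vt-\tilde\vt|
\end{equation}
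with $B_n=L^{-1}\sum_{k\ge0}a_k(1+\|\xvec{x}_k\|_n)$.

Each entry of $\xvec{x}_k$ is a convex combination of the entries of $\xvec{\gamma}$ with non-random weights. Hence $B_n$ is finite, and Jensen's inequality and (A3) give $E\|\xvec{x}_k\|_n^2\le M$. Consequently,
\[
E(B_n)\le C:=L^{-1}(1+\sqrt M)\sum_{k\ge0}a_k\qquad\text{for all }n.
\]

\medskip\noindent
\emph{(iii) Conclusion.} By \eqref{eq:lip}, $S_n$ is continuous on the compact set $\Theta$, so it has a minimizer. For any minimizer $\hat\vt_n$ and any $\vt\in\Theta$,
\begin{equation}\label{eq:key}
S_n(\vt)-S_n(\vt_0)\le S_n(\vt)-S_n(\hat\vt_n)\le B_n|\vt-\hat\vt_n| .
\end{equation}
Fix $\delta,K>0$. Around each point $\vt$ of the compact set $\{\vt\in\Theta:|\vt-\vt_0|\ge\delta\}$, take the open ball of radius $\Delta(\vt)/(2K)$. Finitely many of these balls cover the set, and their centres $\vt_1,\ldots,\vt_m$ depend neither on $n$ nor on $\omega$. If $B_n\le K$ and $\hat\vt_n$ lies in the $j$-th ball, then the right side of \eqref{eq:key} at $\vt=\vt_j$ is at most $\Delta(\vt_j)/2$. Therefore,
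\[
P(|\hat\vt_n-\vt_0|\ge\delta)\le P(B_n>K)+\sum_{j=1}^m P\Big(S_n(\vt_j)-S_n(\vt_0)\le\tfrac12\Delta(\vt_j)\Big).
\]
The first term is at most $C/K$ by Markov's inequality, and the sum tends to zero by \eqref{eq:gap}. Letting $n\to\infty$ and then $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Apply Theorem \ref{th:consistency} to a closed cube in $N$ with centre $\vt_0$. With probability tending to one, a minimizer of $Q_n$ over the cube lies in its interior and within distance $\delta$ of $\vt_0$. The function $Q_n$ is differentiable, because $\xvec{F}_\vt$ is rational in $\vt$ and $\tau'>0$. Thus its gradient vanishes at this minimizer.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:moment}]
The function $\phi$ is a bijection of $\mathbb{R}$ whose derivative is positive and bounded. Since $f'(x)x=1/\phi'(f(x))$, condition (A2) holds. Further, $\gamma(Y(\xvec{s}_i)^2)=2\,n!$ is non-random and $\xvec{\eta}=\xvec{0}$, so \eqref{eq:model}, (A1) and (A5) hold as well.

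By \eqref{eq:series}, $g_{\vt,i}=\phi(u+v\,n!)$ with $u=\alpha/(1-\lambda)\in[1,4]$ and $v=2\rho/(1-\lambda)\in[\frac12,2]$. For large $n$, the terms of the sum defining $\phi(u+v\,n!)$ equal $1$ for $k<n$ and $0$ for $k>n$. Hence
\[
g_{\vt,i}-g_{\vt_0,i}=\log v+\beta\big(u+(v-1)\,n!\big)-\beta(1)+o(1).
\]
This has a finite limit, which is positive for $v>1$, negative for $v<1$, and equal to $\beta(u)-\beta(1)$ for $v=1$. The limit vanishes only for $u=v=1$, that is, for $\vt=\vt_0$, which proves (A4). Finally, for $n\ge2$ the point $\vt=\big((1-1/n!)/2,\,0,\,2\big)$ belongs to $\Theta$ and satisfies $u+v\,n!=1+n!$, so $Q_n(\vt)=0$.
\end{proof}

\end{document}
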